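# The magic odds-ratio of many binary markers

Claude

*Autonomous unpublished manuscript*

## Abstract

Hasenclever and Scholz showed that among the 2x2 probability tables of odds-ratio $\lambda\ge1$, the table with margins 1/2 has maximal entropy exactly up to the "magic odds-ratio" $W(1/e)^{-2}\approx12.896$. We determine how far this extends to any number of binary markers with pairwise interactions along a graph. The conditional odds-ratios are fixed and all margins are free.

On a tree, the table with margins 1/2 is the maximum if and only if an explicit matrix is positive semidefinite. This gives the exact magic odds-ratio for trees of maximum degree $\Delta$; for chains it is $e^2$. Cycles can lower the threshold, however long they are. For graphs of maximum degree $\Delta\ge4$ it converges to $(\Delta/(\Delta-2))^2$ as the girth grows. This is the uniqueness threshold of the Ising model. For all graphs of maximum degree $\Delta$, its logarithm is asymptotic to $4/\Delta$ as $\Delta\to\infty$, against $4/\sqrt\Delta$ for trees.

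**Keywords:** multi-way binary tables, odds-ratio, maximum entropy, Ising model

## 1 Introduction

Probability tables with common odds-ratios have two natural representatives. One is the table with uniform margins, which is the basis of discrete copula modelling (Geenens, 2019; Fontana et al., 2025). The other is the table of maximal entropy. Hasenclever and Scholz (2013, Theorem 1) found that for two binary markers these coincide up to the odds-ratio $L_{magic}=W(1/e)^{-2}$, where $W$ is Lambert's function. Beyond it there are two maxima, which approach "L-shaped" tables with three equal cells. They proposed $L_{magic}$ as the boundary between weak and strong association. Since their motivating data consist of many markers, two questions arise.

First, how much association is compatible with a maximum at uniform margins when the number of markers is unbounded? We answer this exactly for trees of bounded degree and in the limit of large girth. For all graphs we answer it asymptotically in the degree.

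Second, can the maximum be recognised locally? In physical terms we ask whether some external field raises the entropy of an Ising model. For a weak uniform field this is the inverse magnetocaloric effect of antiferromagnets. It sets in at the maximum of the susceptibility (see Fisher, 1962, for this maximum and Trippe et al., 2010, for chains). Such a calculation can show that uniform margins are not optimal. To show that they are optimal, one must control all fields, however strong or inhomogeneous. We do so by proving that the entropy is concave in the margins. On trees, a local maximum at uniform margins forces concavity. On a cycle of five markers it need not be a global maximum.

We consider probability tables only and do not discuss estimation.

## 2 Mathematical structure of tables with pairwise interactions

Let $G=(V,E)$ be a finite simple graph with degrees $d_v$. Its vertices carry markers $\sigma_v\in\{-1,1\}$. We consider the tables
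$$p(\sigma)=\frac1Z\exp\Big(\sum_{vw\in E}J_{vw}\sigma_v\sigma_w+\sum_{v\in V}h_v\sigma_v\Big),$$
and put $J_{vw}=0$ for $vw\notin E$. Given all other markers, $v$ and $w$ have odds-ratio $\lambda_{vw}=e^{4J_{vw}}$. A margin transformation multiplies each slice $\{\sigma_v=1\}$ by a positive number and renormalises. Its orbits are therefore obtained by fixing the couplings $J$ and varying the fields $h\in\mathbb R^V$.

Write
$$m_v=\mathbb E\sigma_v,\qquad \theta_v=\operatorname{artanh}m_v,\qquad \Lambda=\operatorname{diag}(1-m_v^2),$$
and let $C$ be the covariance matrix of $\sigma$. As in any minimal exponential family on a finite set, $h\mapsto m$ is a diffeomorphism. Its image is $(-1,1)^V$ and its Jacobian is $C$. The entropy on an orbit, in natural logarithms, is thus a function $H(m)$. We define its *curvature matrix* by
$$K(m)=-\Lambda^{1/2}\,\nabla^2H(m)\,\Lambda^{1/2}.$$
The table with $m=0$, equivalently $h=0$, is called *balanced*. It is a critical point because $H(-m)=H(m)$.

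**Definition (Magic odds-ratio):** *The magic odds-ratio of a class of graphs is the supremum of all $L\ge1$ with the following property. For every graph in the class and all odds-ratios $\lambda_e\in[1/L,L]$, the balanced table is the unique maximum of $H$.*

We shall often replace $J$ by $sJ$. A dot denotes the derivative with respect to $s$ at $s=1$ **with the margins held fixed**.

**Proposition 1 (Derivatives of the entropy):**

*a) $\nabla H=\dot h-h$.*

*b) $-\nabla^2H=C^{-1}-(C^{-1})^{\displaystyle\cdot}=C^{-1}(C+\dot C)C^{-1}$.*

*c) Let $\operatorname{Var}_s$ refer to the balanced table with couplings $sJ$. Suppose that for some $u\in\mathbb R^V$ the function $s\operatorname{Var}_s(u\cdot\sigma)$ has negative derivative at $s_0>0$. Then the balanced table is not a local maximum of $H$ for the couplings $s_0J$.*

*Proof:* Put $F(s,m)=\ln Z-h\cdot m$ with $h=h(s,m)$. Then $\nabla_mF=-h$ and $\partial_sF=\mathbb E\sum_{vw\in E}J_{vw}\sigma_v\sigma_w$. Hence $H=F-\dot F$, which gives a). Differentiating with respect to $m$ gives b). The derivative in c) is $u^T(C+\dot C)u$ for the couplings $s_0J$. By b), $\nabla^2H(0)$ then has a positive eigenvalue. $\Box$

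## 3 Curvature of the entropy of a 2x2 table

Consider a table $(p_{ij})$ of two markers with $x=\ln\sqrt\lambda>0$. Let $r$ be its correlation coefficient and put $\xi=2\operatorname{artanh}r$. It is known that $r$ is largest at the balanced table (Watanabe and Fukumizu, 2009, Lemma 3; Hasenclever and Scholz, 2013, Proposition 6). We also need to know how fast $r$ grows with the odds-ratio.

**Proposition 2 (Growth of the correlation):** *We have $0<\xi\le x$, with $\xi=x$ exactly for the balanced table. For fixed margins,*
$$\frac{e^{2\xi}-1}{e^{2x}-1}\ \le\ \frac{\partial\xi}{\partial x}\ \le\ \frac{1-e^{-2\xi}}{1-e^{-2x}}.$$

*Proof:* Let $\omega=e^x$. In the coordinates $(x,y,z)$ of Hasenclever and Scholz the table is
$$\frac1{2S}\begin{pmatrix}\omega e^{(y+z)/2}&e^{(y-z)/2}\\ e^{(z-y)/2}&\omega e^{-(y+z)/2}\end{pmatrix},$$
where we put
$$P=\cosh\tfrac{y+z}2,\qquad Q=\cosh\tfrac{y-z}2,\qquad S=\omega P+Q,\qquad T=P+\omega Q.$$
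Its determinant is $D=(\omega^2-1)/(4S^2)$. Moreover $\prod p_{ij}=\omega^2/(16S^4)$ and $\Sigma:=\sum1/p_{ij}=4ST/\omega$. The product of the four marginal probabilities is
$$\Pi=(p_{00}-D)(p_{11}-D)=D^2+\Sigma\prod p_{ij}.$$
Since $r=D/\sqrt\Pi$, we obtain
$$\sinh\frac\xi2=\frac{D}{\sqrt{\Pi-D^2}}=\frac{\omega^2-1}{2\sqrt{\omega ST}}.$$

Put $\kappa=S/T$. Dividing the identities $\omega S-T=(\omega^2-1)P$ and $\omega T-S=(\omega^2-1)Q$ by $2\sqrt{\omega ST}$ gives
$$\sinh\frac{x+\ln\kappa}2=P\sinh\frac\xi2,\qquad \sinh\frac{x-\ln\kappa}2=Q\sinh\frac\xi2 .$$
As $P,Q\ge1$, we get $|\ln\kappa|\le x-\xi$. Also, $\xi=x$ if and only if $P=Q=1$.

For fixed margins, $\partial\ln\lambda/\partial D=\Sigma$ and $r$ is proportional to $D$. Therefore
$$\frac1{\sinh\xi}\,\frac{\partial\xi}{\partial x}=\frac{\partial\ln r}{\partial x}=\frac2{\Sigma D}=\frac\kappa{\sinh x}.$$
Inserting $e^{\xi-x}\le\kappa\le e^{x-\xi}$ completes the proof. $\Box$

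The inverse of the correlation matrix has diagonal entries $(1+\cosh\xi)/2$ and off-diagonal entries $-(\sinh\xi)/2$. With $\dot\xi=x\,\partial\xi/\partial x$, Proposition 1b) gives
$$K=\begin{pmatrix}1-a&b\\ b&1-a\end{pmatrix},\qquad 2a=1-\cosh\xi+\dot\xi\sinh\xi,\qquad 2b=\dot\xi\cosh\xi-\sinh\xi. \tag{1}$$
At the balanced table $\xi=\dot\xi=x$, so $a$ and $b$ take the values
$$A(x)=\tfrac12(1-\cosh x+x\sinh x),\qquad B(x)=\tfrac12(x\cosh x-\sinh x).$$
Both functions vanish at $0$ and are increasing and convex on $[0,\infty)$. They satisfy
$$2(A+B)(x)=1+(x-1)e^x. \tag{2}$$

**Proposition 3 (Comparison with the balanced table):** *For all real $u_1,u_2$,*
$$a(u_1^2+u_2^2)+2|b\,u_1u_2|\ \le\ A(x)(u_1^2+u_2^2)+2B(x)|u_1u_2|.$$
*The inequality is strict unless the table is balanced or $u_1=u_2=0$.*

*Proof:* The left side equals $a(|u_1|-|u_2|)^2+2(a+|b|)|u_1u_2|$. It therefore suffices to show $a<A$ and $a\pm b<A+B$ when $\xi<x$.

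(i) Proposition 2 gives $\dot\xi\le x$, so $2a\le1-\cosh\xi+x\sinh\xi$. On $0<\xi\le x$ this bound has derivative $x\cosh\xi-\sinh\xi>0$. At $\xi=x$ it equals $2A$.

(ii) The upper bound of Proposition 2 gives
$$2(a+b)=1+(\dot\xi-1)e^\xi\le1+\frac{2x\sinh\xi}{1-e^{-2x}}-e^\xi .$$
At $\xi=x$ the right side equals $2(A+B)$. Its derivative in $\xi$ is
$$e^\xi\Big(x\,\frac{1+e^{-2\xi}}{1-e^{-2x}}-1\Big)\ge e^\xi(x\coth x-1)>0.$$

(iii) We have $2(a-b)=1-(1+\dot\xi)e^{-\xi}$. By (2) we must show $(1+\dot\xi)e^{-\xi}>(1-x)e^x$. This is clear for $x\ge1$. For $x<1$ put $c=x/(e^{2x}-1)$. Then $1-2c=1+x-x\coth x$ lies in $(0,x)$. The lower bound of Proposition 2 gives
$$(1+\dot\xi)e^{-\xi}\ge(1-c)e^{-\xi}+ce^\xi\ge2\sqrt{c(1-c)}>\sqrt{1-x^2}.$$
Finally, $\sqrt{1-x^2}=(1-x)e^{\operatorname{artanh}x}>(1-x)e^x$. $\Box$

For $\lambda<1$ we exchange the two states of one marker. This only changes the sign of $b$. Proposition 3 thus holds with $x=|\ln\sqrt\lambda|$.

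## 4 Markers on a tree

### 4.1 An exact criterion

For an edge $e=vw$ of any graph, let $H_e(m_v,m_w)$ be the entropy of the 2x2 table with odds-ratio $\lambda_e$ and these margins. Let $H_v(m_v)$ be the entropy of marker $v$. The Bethe entropy is
$$H^B(m)=\sum_{e=vw}H_e(m_v,m_w)-\sum_v(d_v-1)H_v(m_v).$$
Denote its curvature matrix by $K^B$. With $x_e=|\ln\sqrt{\lambda_e}|$, define a symmetric matrix $M$ by
$$M_{vv}=1-\sum_{e\ni v}A(x_e),\qquad M_{vw}=-B(x_{vw})\quad(vw\in E),$$
all other entries being zero. We have $H_v''=-1/(1-m_v^2)$. Hence (1) and Proposition 3 give, for all $m$ and $u$,
$$u^TK^B(m)u=\sum_vu_v^2-\sum_{e=vw}\big(a_e(u_v^2+u_w^2)-2b_eu_uu_w\big)\Big|_{u_u:=u_v}\ \ge\ |u|^TM|u|, \tag{3}$$
where the cross term of the edge $vw$ is $2b_eu_vu_w$ and $|u|$ is the vector of absolute values.

On a tree, the marginal table $p_e$ of an edge has odds-ratio $\lambda_e$, and $p=\prod_ep_e/\prod_vp_v^{\,d_v-1}$. Hence $H=H^B$ and $K=K^B$.

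**Theorem 1 (Trees):** *For a tree with arbitrary odds-ratios $\lambda_e>0$, the following are equivalent:*

*a) $M$ is positive semidefinite.*

*b) $H$ is strictly concave on $(-1,1)^V$.*

*c) The balanced table is the unique maximum of $H$.*

*d) The balanced table is a local maximum of $H$.*

*Proof:* Edges with $\lambda_e=1$ can be deleted and the components treated separately. We therefore assume $x_e>0$ for all $e$. A single vertex is trivial.

Assume a). By (3), $K(m)$ is positive semidefinite. Suppose $u^TK(m)u=0$ with $u\ne0$. Then $M|u|=0$. If $u_v=0$, row $v$ of this equation shows that $u$ vanishes at all neighbours of $v$. By connectedness, $u$ therefore has no zero entry. Equality in (3) now forces every edge table to be balanced, so $m=0$. Thus $\nabla^2H$ is negative definite except possibly at one point, and b) follows.

Since $m=0$ is critical, b) implies c), and c) implies d). Under d), $K(0)$ is positive semidefinite. This matrix differs from $M$ only in the signs of off-diagonal entries. On a tree we can choose signs of the coordinates, moving outwards from a root, which turn $K(0)$ into $M$. This gives a). $\Box$

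For a single edge, a) reads $(x-1)e^x\le1$ by (2). This is $e^{2x}\le W(1/e)^{-2}$, so we recover $L_{magic}$, now with concavity.

**Corollary (Magic odds-ratio of trees):** *Let $\Delta\ge2$. The trees of maximum degree at most $\Delta$ have magic odds-ratio $e^{2x}$, where $x$ is the positive root of*
$$\Delta A(x)+2\sqrt{\Delta-1}\,B(x)=1. \tag{4}$$
*For $\Delta=2$ it equals $e^2$. As $\Delta\to\infty$, its logarithm is asymptotic to $4/\sqrt\Delta$.*

*Proof:* Put $k=\Delta-1$ and root the tree at a leaf. If $w$ is a child of $v$, then $2|u_vu_w|\le k^{-1/2}u_v^2+k^{1/2}u_w^2$. Summing gives $2\sum_{vw\in E}|u_vu_w|\le2\sqrt k\sum_v u_v^2$. Hence $M$ is positive semidefinite if no $x_e$ exceeds the root of (4).

Conversely, take the ball of radius $R+1$ in the $\Delta$-regular tree, with all $x_e=x$. Put $u_v=k^{-j/2}$ at distance $j=1,\dots,R$ from the centre, and $u_v=0$ elsewhere. Then
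$$u^TMu/u^Tu=1-\Delta A(x)-2\sqrt k\,(1-1/R)B(x).$$
If $x$ exceeds the root, this is negative for large $R$. The last two claims follow from (2) and from $A(x)\sim x^2/4$, $B(x)\sim x^3/6$ as $x\to0$. $\Box$

The value $e^2$ corresponds to $|J|=\beta=1/2$, the classical maximum of the susceptibility $\beta e^{-2\beta}$ of the infinite antiferromagnetic chain. The corollary shows that no choice of fields or of unequal couplings raises the entropy earlier.

### 4.2 Strong association

The two L-shaped tables also have counterparts on every tree. A set of vertices is called *independent* if it contains no edge.

**Proposition 4 (Limit tables):** *Fix a tree with at least two vertices, and let $i(G)$ be the number of its independent sets. Let all $\lambda_e\to\infty$. Then $\sup H\to\ln i(G)$. Exactly two tables occur as limits of tables whose entropy tends to this value. They are uniform on*
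$$\{\sigma:\ \sigma_v\le\sigma_w\text{ for all edges }vw\text{ with }v\in V_0\},$$
*where $V_0$ is either class of the bipartition of the tree.*

*Proof:* In any limit table, one of the two discordant cells of each edge vanishes. Orient the edges so that $v\to w$ implies $\sigma_v\le\sigma_w$ almost surely. The orientation generates a partial order, in which $\{v:\sigma_v=1\}$ is upward closed. Upward closed sets correspond bijectively to antichains, and antichains are independent. So the limiting entropy is at most $\ln i(G)$.

Equality requires the uniform distribution on the upward closed sets. It also requires every independent set to be an antichain, which means that there is no directed path of two edges. This leaves the two stated orientations. For either of them, the table proportional to $\prod_{v\to w}\lambda_{vw}^{-\mathbf 1\{\sigma_v>\sigma_w\}}$ has the prescribed odds-ratios and the stated limit. $\Box$

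For chains, $i(G)$ is a Fibonacci number. This is the familiar ground state count of the antiferromagnetic chain at its critical field.

### 4.3 Counter example

The implication from d) to c) in Theorem 1 fails for graphs with cycles. Take a cycle of five markers with common odds-ratio $\lambda\to0$. The balanced table tends to the uniform distribution on the ten patterns with exactly one concordant edge.

Flipping an endpoint of that edge gives another such pattern. The ten patterns therefore span $\mathbb R^5$, and $C$ has a positive definite limit. Since $C$ is a rational function of $\lambda$ without a pole at $0$, we have $\dot C=\lambda\ln\lambda\,\partial_\lambda C\to0$. By Proposition 1b), the balanced table is a strict local maximum for small $\lambda$. Its entropy tends to $\ln10$.

However, the table proportional to $\prod_{vw\in E}\lambda^{\mathbf 1\{\sigma_v=\sigma_w=1\}}$ has the same odds-ratios. It tends to the uniform distribution on the eleven independent sets, whose entropy is $\ln11$.

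## 5 Markers on graphs with cycles

Let $L(\Delta,g)$ be the magic odds-ratio of the graphs with maximum degree at most $\Delta$ and girth at least $g$, that is, without cycles shorter than $g$. It is non-decreasing in $g$. The case $g=3$ imposes no restriction on cycles.

### 5.1 An obstruction

The Ising model on the infinite $\Delta$-regular tree has its uniqueness threshold at $(\Delta-1)\tanh\beta_c=1$. The corresponding odds-ratio is $e^{4\beta_c}=(\Delta/(\Delta-2))^2$.

**Proposition 5 (Examples just above the uniqueness threshold):** *Let $\Delta\ge3$, $g\ge3$ and $L>(\Delta/(\Delta-2))^2$. There are a $\Delta$-regular graph of girth at least $g$ and a common odds-ratio $\lambda\in(1,L)$ for which the balanced table is not a local maximum of $H$.*

*Proof:* Take $\Delta$-regular graphs $G_n$ whose girth tends to infinity (Erdős and Sachs, 1963). Consider their balanced tables with all $J_e=\beta>\beta_c$. Montanari et al. (2012, Lemma 3.1) prove that the average of $\mathbb E\sigma_v\sigma_w$ over the edges converges to the edge correlation of the plus measure on the $\Delta$-regular tree.

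With $k=\Delta-1$ and $t=\tanh\beta$, this correlation is $(t+\mu^2)/(1+t\mu^2)$, where $\mu$ is the positive root of
$$\operatorname{artanh}\mu=k\operatorname{artanh}(t\mu).$$
Hence the edge average of $\frac\beta2\operatorname{Var}(\sigma_v-\sigma_w)$ converges to
$$\varphi(\beta)=\beta\,\frac{(1-t)(1-\mu^2)}{1+t\mu^2}.$$

As $\beta\downarrow\beta_c$ we have $\mu\to0$, so $\varphi(\beta)\to\beta_c(1-1/k)$. Expanding the equation for $\mu$ gives
$$1+\mu^2/3=kt(1+t^2\mu^2/3)+O(\mu^4).$$
Thus $\mu^2\sim3(kt-1)/(1-k^{-2})\sim3k(\beta-\beta_c)$. Since $k\beta_c>1$, it follows that $\beta(1-\mu^2)<\beta_c$ just above $\beta_c$. There $\varphi(\beta)$ is strictly below its limit at $\beta_c$.

We can therefore choose $\beta_c<\beta_1<\beta_2<\frac14\ln L$ with $\varphi(\beta_1)>\varphi(\beta_2)$. For large $n$, some edge of $G_n$ has a larger value of $\beta\operatorname{Var}(\sigma_v-\sigma_w)$ at $\beta_1$ than at $\beta_2$. The mean value theorem and Proposition 1c) finish the proof. $\Box$

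### 5.2 Graphs without short cycles

Below the uniqueness threshold, long cycles hardly change the curvature.

**Proposition 6 (Curvature for large girth):** *Let $\Delta\ge2$, $\varepsilon>0$ and $\beta>0$ with $(\Delta-1)\tanh\beta<1$. There is a $g$ with the following property. If $G$ has maximum degree at most $\Delta$ and girth at least $g$, and all $|J_e|\le\beta$, then the eigenvalues of $K(m)-K^B(m)$ lie in $[-\varepsilon,\varepsilon]$ for every $m$.*

*Proof:* see appendix.

**Theorem 2 (Magic odds-ratio for large girth):** *With $W$ the principal branch,*
$$\lim_{g\to\infty}L(\Delta,g)=\begin{cases}e^2&\Delta=2,\\[2pt] \big(3W(-\tfrac1{3e})\big)^{-2}\approx5.57&\Delta=3,\\[2pt] \big(\tfrac\Delta{\Delta-2}\big)^2&\Delta\ge4.\end{cases}$$

*Proof:* Let $x_\Delta$ solve $\Delta(A+B)(x)=1$. By (2), $e^{2x_\Delta}$ is the stated value for $\Delta=2,3$. In both cases $(\Delta-1)\tanh(x_\Delta/2)<1$.

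For $\Delta\ge4$, put $t=2/(\Delta-2)$ and evaluate (2) at $e^x=1+t$. This gives
$$\Delta(A+B)=\tfrac\Delta2\big((1+t)\ln(1+t)-t\big)<\frac{\Delta t^2}4=\frac\Delta{(\Delta-2)^2}\le1.$$

Thus, for every $\Delta\ge2$, a number $L=e^{2x}>1$ below the stated value satisfies both $\Delta(A+B)(x)<1$ and $(\Delta-1)\tanh(x/2)<1$. Let all $\lambda_e\in[1/L,L]$. By (3) and diagonal dominance of $M$, all eigenvalues of $K^B(m)$ are at least $1-\Delta(A+B)(x)>0$. By Proposition 6, $K(m)$ is positive definite for all $m$ once the girth is large. So $H$ is strictly concave, which proves the lower bound.

For $\Delta\ge4$ the upper bound is Proposition 5. For $\Delta=2,3$, take $x$ slightly above $x_\Delta$ and a $\Delta$-regular graph with all $\lambda_e=e^{-2x}$. Then $K^B(0)=M$, and the constant vector has eigenvalue $1-\Delta(A+B)(x)<0$. By Proposition 6, $K(0)$ has a negative eigenvalue when the girth is large. $\Box$

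### 5.3 Arbitrary graphs

If each single interaction is weak, no assumption on cycles is needed.

**Proposition 7 (Curvature for weak interactions):** *Let $0<\delta<1$. Suppose that $\sum_w|J_{vw}|\le1-\delta$ for all $v$ and $|J_{vw}|\le(\delta/20)^4$ for all $v,w$. Then all eigenvalues of $K(m)$ are at least $0.3$, for every $m$.*

*Proof:* see appendix.

**Theorem 3 (Magic odds-ratio for bounded degree):** *For all $\Delta\ge3$ and $g\ge3$,*
$$\frac4\Delta\big(1-20\Delta^{-1/4}\big)\ \le\ \ln L(\Delta,g)\ \le\ 2\ln\frac\Delta{\Delta-2}.$$
*In particular $\ln L(\Delta,g)\sim4/\Delta$ as $\Delta\to\infty$, uniformly in $g$.*

*Proof:* The upper bound is Proposition 5. The lower bound is trivial for $\Delta\le20^4$. Otherwise put $\delta=20\Delta^{-1/4}$. Proposition 7 then applies whenever all $|J_e|\le(1-\delta)/\Delta$. $\Box$

## 6 Examples of magic odds-ratios

Table 1 compares the values given by (4) with those of Theorem 2. They agree for $\Delta=2$ and are all well below the value 12.896 of a single pair.

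| Maximum degree $\Delta$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Trees | 7.39 | 5.64 | 4.77 | 3.02 | 1.48 |
| Girth tending to infinity | 7.39 | 5.57 | 4.00 | 1.56 | 1.04 |

**Table 1 (Magic odds-ratios):** Values are rounded to two decimals.

For instance, consider a Markov chain of markers in which all neighbouring pairs have odds-ratio 10. Taken alone, each pair has maximal entropy at margins 1/2. For a sufficiently long chain, these margins are not even a local maximum.

## 7 Discussion

The theorem of Hasenclever and Scholz extends to any number of markers with pairwise interactions of bounded degree. Its constant, however, depends on how the markers are connected. On trees, one matrix decides whether the balanced table is the maximum. The reason is Proposition 3, which bounds the curvature of every 2x2 table in terms of the balanced table with the same odds-ratio.

With cycles there is a second obstruction. Just above the uniqueness threshold, disagreement between neighbours falls so quickly with the odds-ratio that skewing the margins gains entropy. For $\Delta\ge4$ and large girth this obstruction comes first. In terms of Yule's coefficient $Y=(\sqrt\lambda-1)/(\sqrt\lambda+1)$, the limiting boundary between weak and strong association is then $|Y|=1/(\Delta-1)$.

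Two limitations should be noted. On graphs with cycles we fix conditional odds-ratios, which are the invariants of margin transformations. They generally differ from the odds-ratios of the marginal 2x2 tables.

Also, we have not determined $L(\Delta,3)$ for fixed $\Delta$. Proposition 7 with $\delta=1/2$ shows that it exceeds 1, but the lower bound in Theorem 3 is informative only for very large degrees. Short cycles do matter for small degrees. In a balanced triangle with common odds-ratio $\lambda$, two markers disagree with probability $2/(\lambda+3)$. Since $\ln\lambda/(\lambda+3)$ is decreasing at $\lambda=5$, Proposition 1c) gives $L(2,3)\le5<e^2$.

## Appendix

Here we prove Propositions 6 and 7. The spaces $\mathbb R^V$ and $\mathbb R\times\mathbb R^V$ and their complexifications carry the maximum norm. Derivatives carry the induced norms as multilinear maps. Both proofs use an approximate formula $\Phi(s,\theta)$ for the fields $h(s,\theta)$.

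**Lemma (Transfer of curvature):** *Let $\Phi$ be smooth, and suppose that*
$$K^\Phi=\Lambda^{1/2}\,D_\theta(\Phi-\dot\Phi)\,\Lambda^{-1/2}$$
*is symmetric. Put $\Psi(s,h)=\Phi(s,\theta(s,h))-h$. Suppose that at all points with $s=1$,*
$$\|D\Phi\|,\|D^2\Phi\|\le c,\qquad \|D\Psi\|,\|D^2\Psi\|\le\gamma,$$
*where $c\ge1$ and $\gamma\le1/2$. Then all eigenvalues of $K-K^\Phi$ have modulus at most $12c^2\gamma$.*

*Proof:* Put $\Gamma(s,\theta)=(s,h(s,\theta))$ and $\mathcal E=\Phi-h=\Psi\circ\Gamma$. From $\|D\Gamma\|\le c+\gamma\|D\Gamma\|$ we get $\|D\Gamma\|\le2c$ and $\|D\mathcal E\|\le2c\gamma$. Next,
$$\|D^2\mathcal E\|\le4c^2\gamma+\gamma\|D^2h\|\le4c^2\gamma+\gamma\big(c+\|D^2\mathcal E\|\big),$$
so $\|D^2\mathcal E\|\le10c^2\gamma$. By Proposition 1a), $K=\Lambda^{1/2}D_\theta(h-\dot h)\Lambda^{-1/2}$. Hence $K^\Phi-K$ is similar to $D_\theta(\mathcal E-\dot{\mathcal E})$, whose norm is at most $12c^2\gamma$. $\Box$

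For $U\subseteq V$, let $Z_U(s,h)$ and $\theta_v^U(s,h)$ refer to the model on the subgraph induced by $U$, with couplings $sJ$. For $v\in U$ put $U'=U\setminus\{v\}$ and $h^\tau_w=h_w+\tau sJ_{vw}$. Then
$$Z_U(s,h)=e^{h_v}Z_{U'}(s,h^{1})+e^{-h_v}Z_{U'}(s,h^{-1}), \tag{S.1}$$
and $e^{2\theta_v^U}$ is the ratio of the two summands.

### Proof of Proposition 6 (Curvature for large girth)

Choose $\eta\in(0,1)$ with $q=(\Delta-1)\tanh((1+\eta)\beta)<1$, and let $|s-1|\le\eta$. All implied constants depend only on $\Delta$ and $\beta$. Put
$$f(\alpha,z)=\frac12\ln\frac{\cosh(z+\alpha)}{\cosh(z-\alpha)}.$$
Then $|f|\le|\alpha|$ and $|\partial_zf|\le\tanh|\alpha|$. All partial derivatives of $f$ of orders one to three are bounded.

*Step 1: The approximate formula.* For $e=vw$, let $h^e_v,h^e_w$ be the fields of the 2x2 table with coupling $sJ_e$ and margins $\tanh\theta_v,\tanh\theta_w$. They solve
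$$\theta_v=h_v^e+f(sJ_e,h_w^e),\qquad \theta_w=h_w^e+f(sJ_e,h_v^e).$$
The Jacobian of this system in the fields has an inverse of norm at most $1/(1-q)$. By implicit differentiation,
$$\Phi_v(s,\theta)=\sum_{e\ni v}h_v^e-(d_v-1)\theta_v$$
has bounded derivatives of orders one to three. Proposition 1a), applied to each edge, gives $\Phi-\dot\Phi=-\nabla H^B$. Thus $K^\Phi=K^B$. On a tree $\Phi=h$, by the factorisation in Section 4.1.

*Step 2: Bounded derivatives.* We use the recursion of Weitz (2006). Let $w_1,\dots,w_d$ be the neighbours of $v$ in $U$, listed according to a fixed order of $V$. Passing from $h^{-1}$ to $h^1$ in (S.1) one coordinate at a time gives
$$\theta_v^U(s,h)=h_v+\sum_{j=1}^df\big(sJ_{vw_j},\,\theta_{w_j}^{U'}(s,h^{(j)})\big). \tag{S.2}$$
Here $h^{(j)}$ arises from $h$ by adding $sJ_{vw_i}$ at $w_i$ for $i<j$ and subtracting it for $i>j$.

Unfold (S.2) into a finite rooted tree. Each node has a value of the form
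$$z=h_w+s\zeta+\sum_{\text{children }z'}f(sJ',z'),$$
with constants $|\zeta|\le\Delta\beta$ and $|J'|\le\beta$. Every node except the root has at most $\Delta-1$ children.

At a given point $(s,h)$, let $N_j$ be the maximum of $\|D^jz\|$ over the nodes other than the root. In the chain rule, $D^jz'$ occurs only with the factor $\partial_zf$. Therefore
$$N_j\le qN_j+O\big((1+N_1+\dots+N_{j-1})^j\big)\qquad(j=1,2,3).$$
So $N_1,N_2,N_3=O(1)$, and the same bounds follow at the root. Together with Step 1, this gives $\|D^3\Psi\|=O(1)$.

*Step 3: The error is small.* Suppose the girth exceeds $2R+1$, where $R\ge2$. The ball $U$ of radius $R$ around $v$ then induces a tree, so $\Phi_v(s,\theta^U)=h_v$.

Let $u$ be $v$ or one of its neighbours. The unfolded recursions for $\theta_u^U$ and $\theta_u^V$ have the same equations at all nodes of depth at most $R-2$. At depth $R-1$ their values differ by $O(1)$, because $|f|\le|\alpha|$. Each level other than the root contracts the difference by $q$. Thus $\theta_u^U-\theta_u^V=O(q^R)$. Since $\Phi_v$ depends only on these coordinates, $\|\Psi\|=O(q^R)$ for all $h$ and all $|s-1|\le\eta$.

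*Step 4: Conclusion.* Let $R$ be so large that $t=q^{R/3}\le\eta$. At a point with $s=1$, take central differences of step $t$ in a direction $u$ of norm one. Taylor's formula and Steps 2 and 3 give
$$D\Psi[u]=O(q^R/t+t^2),\qquad D^2\Psi[u,u]=O(q^R/t^2+t).$$
By polarisation, $\|D\Psi\|$ and $\|D^2\Psi\|$ are $O(q^{R/3})$. The lemma completes the proof. $\Box$

### Proof of Proposition 7 (Curvature for weak interactions)

We use the mean-field formula
$$\Phi_v(s,\theta)=\theta_v-s\sum_wJ_{vw}\tanh\theta_w .$$
Then $\Phi-\dot\Phi=\theta$, so $K^\Phi$ is the identity. The function $\tanh$ and its first two derivatives are bounded by 1 on $\mathbb R$, so we may take $c=3$. We bound $\Psi$ in a complex neighbourhood. The induction in Step 1 is a variant of the zero-freeness argument of Barvinok and Barvinok (2021).

Put
$$\varepsilon=(\delta/20)^4,\qquad \rho=\sqrt\delta/2,\qquad \eta=\rho\delta/4,\qquad \ell=\cos^{-2}\rho\le(1-\delta/4)^{-1}.$$
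On the strip $|\operatorname{Im}z|\le\rho$ we have $|\tanh z|\le1$ and $|\tanh'z|\le\ell$. Hence also $|\operatorname{Im}\tanh z|\le\ell\rho$. Since $\eta\le\delta/8$,
$$(1-\delta)\ell\le1-\tfrac34\delta,\qquad(1+\eta)^2(1-\delta)\ell\le1-\tfrac12\delta. \tag{S.3}$$

*Step 1: Holomorphic extension.* Let $\Omega_U$ consist of all $(s,h)\in\mathbb C\times\mathbb C^U$ with
$$|s-1|<\eta,\qquad|\operatorname{Im}h_w|<\eta\Big(1+\sum_{u\notin U}|J_{uw}|\Big)\quad(w\in U).$$
We show by induction on $|U|$ that the following hold on $\Omega_U$:

- $Z_U$ has no zeros.
- Each $\theta_v^U$ extends holomorphically, and $\tanh\theta_v^U=\partial_{h_v}Z_U/Z_U$.
- $|\operatorname{Im}\theta_v^U|\le\rho$, and $\theta_v^U$ is $(2/\delta)$-Lipschitz in $h$.

The case $U=\emptyset$ is trivial. If $(s,h)\in\Omega_U$ and $-1\le\tau\le1$, then $(s,h^\tau)\in\Omega_{U'}$. Write $\mu_w(\tau)=\tanh\theta_w^{U'}(s,h^\tau)$ and define the holomorphic function
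$$\theta_v^U(s,h)=h_v+\frac s2\int_{-1}^1\sum_{w\in U'}J_{vw}\,\mu_w(\tau)\,d\tau. \tag{S.4}$$
Integrating the logarithmic derivative of $Z_{U'}(s,h^\tau)$ over $\tau$ shows that $e^{2\theta_v^U}$ is the ratio of the summands in (S.1). By (S.3),
$$|\operatorname{Im}\theta_v^U|\le2\eta+(1-\delta)(\ell\rho+\eta)\le3\eta+(1-\tfrac34\delta)\rho=\rho .$$
The ratio is therefore not $-1$. So $Z_U\ne0$, and the formula for $\tanh\theta_v^U$ follows from (S.1). By (S.3) and (S.4), the Lipschitz constant is at most
$$1+|s|(1-\delta)\ell\cdot\frac2\delta\le\frac2\delta .$$
This completes the induction.

*Step 2: The error is small.* Take $U=V$ and $m_w=\tanh\theta_w^V$. Differentiating (S.1) with respect to $h_w$, $w\ne v$, gives
$$m_w=\frac{1+m_v}2\,\mu_w(1)+\frac{1-m_v}2\,\mu_w(-1).$$
The two weights sum to 1 and have modulus at most 1. The function $\mu_w$ is Lipschitz in $\tau$ with constant $2\ell|s|\varepsilon/\delta$. Hence $|\mu_w(\tau)-m_w|\le4\ell|s|\varepsilon/\delta$. By (S.3) and (S.4),
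$$|\Psi_v|=\Big|\frac s2\int_{-1}^1\sum_wJ_{vw}\big(\mu_w(\tau)-m_w\big)\,d\tau\Big|\le\frac{4\varepsilon}\delta\qquad\text{on }\Omega_V.$$

*Step 3: Conclusion.* For real $h$, the set $\Omega_V$ contains the open ball of radius $\eta$ around $(1,h)$. Apply Cauchy's estimate along one or two directions of norm one, with radius $\eta/2$ in each. It bounds $\|D\Psi\|$ and $\|D^2\Psi\|$ by
$$\gamma=\frac{4\varepsilon}\delta\cdot\frac4{\eta^2}=\frac{1024\,\varepsilon}{\delta^4}=0.0064 .$$
By the lemma, the eigenvalues of $K$ differ from 1 by at most $108\gamma<0.7$. $\Box$
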